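\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Reflection methods in geodesic spaces\\ of pinched nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convex feasibility problem for two sets in proper CAT$(-a^2)$ spaces with curvature bounded below by $-b^2$, where $0\le a\le b$. The averaged alternating reflection method is known to converge in the hyperbolic space. We show that it can diverge after an arbitrarily small smooth perturbation of $\mathbb H^3$. In contrast, an inertial method based on reflections in points converges in all the spaces considered. If a solution lies within distance $R$ of the starting point, its residual after $N$ projections is $O\big(\rho\sqrt{\min\{\zeta,N\}}/N\big)$, where $\rho=\min\{R,1/a\}$ and $\zeta=\max\{1,b\rho\}$. For $a>0$ this gives a rate $O(1/N)$ that is uniform in the starting point. Up to an absolute factor, no deterministic method has a better dimension-free guarantee in this class of spaces. For $N\le\zeta^{3/2}$ the same holds among Hadamard manifolds.
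\end{abstract}

\section{Introduction}
Let $A$ and $B$ be closed convex sets with a common point, each accessible only through its metric projection. The convex feasibility problem asks for a point of $A\cap B$. We measure the quality of an approximate solution $x$ by its {\it residual} $\dist(x,A)+\dist(x,B)$. The method of alternating projections solves this problem in complete CAT$(0)$ spaces in the sense of weak convergence, as Ba\v c\'ak, Searston and Sims showed in \cite{BSS}. If a solution lies within distance $R$ of the starting point, the residual after $N$ projections is $O(R/\sqrt N)$ (see also \cite{LP}).

In Hilbert spaces one can do better with the reflections $R_A=2P_A-I$ and $R_B=2P_B-I$. The averaged alternating reflection (AAR) method \cite{LM,BCL} iterates $T=(I+R_AR_B)/2$. Its orbits are bounded and $Tx-x=P_AR_Bx-P_Bx$, so the means of the points $P_BT^nx_0$ have residual $O(R/N)$. Fern\'andez-Le\'on and Nicolae \cite{FN} brought this method to geodesic spaces. They proved that reflections are nonexpansive in the Euclidean and hyperbolic spaces and deduced that the method converges there. They also showed that nonexpansivity can fail in other CAT$(0)$ spaces. A related algorithm was later observed to converge numerically on a manifold of variable curvature \cite{BPS}. This raises two questions. Does the AAR method still converge when the curvature is almost constant? And how much of the speed gained by reflecting can be retained, by any method, when the curvature varies?

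In this paper we answer both questions for proper spaces whose curvature lies between $-b^2$ and $-a^2\le0$. The first answer is negative. There are arbitrarily small, compactly supported, smooth perturbations of $\mathbb H^3$ in which the AAR method diverges for two intersecting lines and an open set of starting points (Theorem \ref{th_div}). Reflections in points turn out to be more robust than reflections in sets. If, between pairs of projections, one partially reflects the previous iterate in the current one, then the sequence converges to a solution (Theorem \ref{th_conv}), and its residual after $N\ge4$ projections is at most an absolute constant times
\begin{equation}\label{rate}
\frac{\rho\,\sqrt{\min\{\zeta,N\}}}{N},\qquad\text{where}\quad\rho=\min\{R,1/a\},\quad\zeta=\max\{1,b\rho\}.
\end{equation}
We then prove that (\ref{rate}) is the best possible order for this class of spaces, for all $a,b,R$ and $N\ge 4$, among all deterministic methods (Theorem \ref{th_opt}). In particular, for $a>0$ and an arbitrary starting point, the best constant in a bound of the form $C/N$ is of order $\sqrt{b/a}\,/a$. So it is the variation of the curvature that slows the methods down, while negative curvature by itself helps. The spaces used for the lower bound have dimension proportional to $N$. They are Hadamard manifolds if $N\le\zeta^{3/2}$, and closed convex subsets of Hadamard manifolds otherwise.

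The inertial method is a geodesic form of Nesterov's acceleration \cite{Nes,BT}, with parameters and a convergence argument of the kind used in \cite{CD,AP}. For minimization on manifolds, damping that depends on the curvature appears in \cite{AOBL,KY}. The closest upper bound we know is the accelerated proximal method of \cite{MRCP}, which loses a factor $\sqrt{1+bR}$, up to logarithms, with respect to the Euclidean case. Lower bounds for methods that use function values and gradients were obtained in \cite{HM,CB}, and recently in sharp form for Lipschitz functions on hyperbolic spaces \cite{Cri,Wu}. In those results the cost grows with $R$ even in constant curvature, which is not the case for (\ref{rate}). Our lower bound has to allow for projections, which depend on a set globally. It combines the classical device of revealing one coordinate per query \cite{NY,Nes,WS} with a warped product and a convex function constructed in the Appendix.

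\section{Preliminaries}
We refer to \cite{BH,Bac} for geodesic spaces, the model spaces $M^n_k$, CAT$(k)$ spaces and the Alexandrov angle $\angle$. A metric space is {\it proper} if its closed balls are compact. A {\it Hadamard manifold} is a complete, simply connected Riemannian manifold without boundary and with nonpositive sectional curvature.

For $0\le a\le b<\infty$, let $\mathcal X(a,b)$ be the class of proper CAT$(-a^2)$ spaces with {\it curvature bounded below by $-b^2$}. The latter means that, in every geodesic triangle, the distance from a vertex to a point of the opposite side is at least the corresponding distance in the comparison triangle in $M^2_{-b^2}$. This class contains the Hadamard manifolds with sectional curvature in $[-b^2,-a^2]$ and their nonempty closed convex subsets.

We write $P_C$ for the metric projection onto $C$. When geodesics extend uniquely to lines, the {\it reflection} $R_Cx$ is the point such that $P_Cx$ is the midpoint of $[x,R_Cx]$. The AAR method then generates $x_n=T^nx_0$, where $Tx$ is the midpoint of $[x,R_AR_Bx]$.

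\begin{pro}[{see \cite[II.2.4, II.3.6]{BH} and \cite[Corollary 1.2.5]{Bac}}]\label{basic}
Let $X$ be a complete CAT$(0)$ space.
\begin{itemize}
\item[(1)] If $C\subseteq X$ is nonempty, closed and convex, then $P_C$ is singlevalued and, for $x\in X$ and $c\in C$, the angle $\angle_{P_Cx}(x,c)$ is at least $\pi/2$ whenever it is defined. Hence
\[d(x,c)^2\ge d(x,P_Cx)^2+d(P_Cx,c)^2,\]
and $\cosh d(x,c)\ge\cosh d(x,P_Cx)\cosh d(P_Cx,c)$ if $X$ is CAT$(-1)$.
\item[(2)] $d(x,z)^2+d(y,w)^2\le d(x,y)^2+d(y,z)^2+d(z,w)^2+d(w,x)^2$ for all $x,y,z,w\in X$.
\item[(3)] If $y\ne p$ and $y\ne w$, the right derivative of $d(\cdot,p)$ at $y$ along the geodesic from $y$ to $w$ is $-\cos\angle_y(w,p)$.
\end{itemize}
\end{pro}

\begin{lemma}\label{psi}
Let $X\in\mathcal X(a,b)$, $p\in X$ and $\psi_p=\log\cosh d(\cdot,p)$. Then $\psi_p$ is convex and $1$-Lipschitz, and $\psi_p(c(t))-\max\{1,b\}\,t^2/2$ is concave for every unit speed geodesic $c$.
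\end{lemma}
\begin{proof}
The function $\log\cosh$ is increasing, convex and $1$-Lipschitz on $[0,\infty)$, which gives the first two claims. In $M^2_{-b^2}$, at distance $r$ from $p$, the Hessian of $\psi_p$ has eigenvalues $\cosh^{-2}r$ and $b\tanh r\coth(br)$, the latter being $\tanh r/r$ if $b=0$. Both are at most $\max\{1,b\}$. The last claim follows by comparing the triangles formed by $p$ and the subsegments of $c$.
\end{proof}

In the {\it Klein model}, $\mathbb H^D$ is the open unit ball of $\mathbb R^D$ with
\begin{equation}\label{klein}
\cosh d(\xi,z)=\frac{1-\langle\xi,z\rangle}{\sqrt{\omega(\xi)\omega(z)}},\qquad\omega(\xi)=1-|\xi|^2.
\end{equation}
Geodesic segments are Euclidean segments, $d(\xi,z)\ge|\xi-z|$ and $d(0,\xi)=\artanh|\xi|$. If $\ell$ is affine, then $f=\ell/\sqrt\omega$ corresponds to a linear function on the hyperboloid, so $f''=f$ along unit speed geodesics. By scaling, $M^D_{-a^2}$ is represented on the ball of radius $1/a$, which is $\mathbb R^D$ if $a=0$. We denote by $V_j$ the set of points $\xi$ of the ball with $\xi_i=0$ for all $i>j$.

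\section{Main results}
\subsection{Reflecting in spaces of variable curvature}
We first show that the convergence of the AAR method in the hyperbolic space is unstable. For two lines meeting at a small angle $\theta$, the mapping $T$ is a rotation by $\theta$ up to an inward drift of order $\theta^2$. A perturbation of the metric of size $\eta$ can add a drift of order $\eta\theta$, and this one prevails when $\theta$ is small.

\begin{theorem}\label{th_div}
Let $g_0$ be the metric of $\mathbb H^3$ and $U$ an open ball centered at $p$. There is a smooth family of Riemannian metrics $g_\eta$ through $g_0$, all equal to $g_0$ outside a fixed compact subset of $U$, with the following property. For every small $\eta>0$, $(\mathbb H^3,g_\eta)$ is a Hadamard manifold containing geodesic lines $A,B$ with $A\cap B=\{p\}$ and a compact set $W\subseteq U$ with nonempty interior such that, for every $x_0\in W$,
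\begin{itemize}
\item[(1)] the AAR sequence $(x_n)$ stays in $W$ and $\inf_n d(x_n,x_{n+1})>0$;
\item[(2)] the sequence $(P_Bx_n)$ does not converge.
\end{itemize}
\end{theorem}
\begin{proof}
On the hyperboloid $u_4=(1+u_1^2+u_2^2+u_3^2)^{1/2}$, take $p=(0,0,0,1)$ and $B=\{u_2=u_3=0\}$. Off $B$ we use the coordinates
\[(u_1,u_2,u_3,u_4)=(\cosh t\sinh s,\ \sinh t\cos\varphi,\ \sinh t\sin\varphi,\ \cosh t\cosh s),\qquad t>0.\]
Then $g_0=dt^2+G_0$, where $G_0=\mathrm{diag}(\cosh^2t,\sinh^2t)$ in the variables $(s,\varphi)$. Let $\sigma$ be the map that changes the signs of $u_2$ and $u_3$, and let $O_\theta$ be the rotation by $\theta$ in the $(u_1,u_2)$-plane. The generator $Z_0$ of these rotations satisfies $\sigma_*Z_0=-Z_0$, and its $t$-component is $\sinh s\cos\varphi$. The differential $\nu=(\cosh s\cos\varphi,-\sinh s\sin\varphi)$ of this component does not vanish in $\Omega=U\cap\{u_1,u_2,u_3>0\}$.

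{\it The metric.} Fix $q\in\Omega$ and put $F=(u_3-q_3)^2+(u_4-q_4)^2$. For small $\varepsilon_0$, the set $W_0=\{F\le\varepsilon_0\}$ is a solid torus in $U\cap\{u_3>0\}$ on which the polar angle $\vartheta$ of $(u_1,u_2)$ is defined. Decreasing $\varepsilon_0$ if needed, choose a smooth function $\chi\ge0$ with compact support in $\Omega$ such that $\chi(q)>0$ and $\chi$ depends only on $\vartheta$ in $W_0$. The vector field
\[Y=-\chi\Big(\frac{u_4-q_4}{u_1}\,\partial_s+\frac{u_3-q_3}{u_2}\,\partial_\varphi\Big)\]
satisfies $YF=-2\chi F$. Regard $\nu$ and $v=-\partial_tY$ as column vectors in $\mathbb R^2$ and set
\[Q=\frac{v\nu^{\top}+\nu v^{\top}}{|\nu|^2}-\frac{\langle v,\nu\rangle\,\nu\nu^{\top}}{|\nu|^4}.\]
This is a smooth symmetric matrix with compact support in $\Omega$, and $Q\nu=-\partial_tY$. Define
\[g_\eta=dt^2+G_\eta,\qquad G_\eta^{-1}=G_0^{-1}+\eta Q.\]
For small $\eta$ this is a complete metric of negative curvature. The lines $B$ and $A_\theta=O_\theta(B)$ lie in $\{u_3=0\}$, away from the perturbation, so they are geodesics of $g_\eta$. The $t$-lines are unit speed geodesics of $g_\eta$ orthogonal to $B$. Thus $R_B=\sigma$, and $P_B$ is the same as for $g_0$.

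{\it The mapping $T$.} Using the exponential map of $g_\eta$, define
\[E_\theta(\exp_cw)=\exp_{O_\theta c}(dO_\theta\, w)\qquad(c\in B,\ w\perp B).\]
The normal exponential map of a line in a Hadamard manifold is a diffeomorphism. So $E_\theta$ is a smooth family of diffeomorphisms, $E_0$ is the identity, $E_\theta=O_\theta$ near $B$, and $R_{A_\theta}=E_\theta\sigma E_\theta^{-1}$. Let $Z=\partial_\theta E_\theta|_{\theta=0}$, with $t$-component $Z^t$ and $(s,\varphi)$-component $Z^\perp$. By the Gauss lemma, $(E_\theta^*g_\eta)(\partial_t,\cdot)=dt$. Differentiating at $\theta=0$ gives
\[\partial_tZ^t=0,\qquad G_\eta\,\partial_tZ^\perp+(\partial_sZ^t,\partial_\varphi Z^t)^{\top}=0.\]
The field $Z_0$ satisfies these equations with $\eta=0$, and $Z=Z_0$ near $B$. Hence $Z^t=Z_0^t$ and $\partial_t(Z-Z_0)^\perp=-\eta Q\nu=\eta\,\partial_tY$, that is, $Z=Z_0+\eta Y$.

The derivative of $R_{A_\theta}R_B=E_\theta\sigma E_\theta^{-1}\sigma$ at $\theta=0$ is $Z-\sigma_*Z=2Z_0+\eta(Y-\sigma_*Y)$, and $\sigma_*Y$ vanishes where $u_3>0$. The AAR mapping $T_\theta$ of the pair $A_\theta,B$ is smooth in $(\theta,x)$ and $T_0$ is the identity. Therefore, on $W_0$,
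\[\partial_\theta T_\theta|_{\theta=0}=V:=Z_0+\tfrac{\eta}{2}Y.\]

{\it The invariant set.} On $W_0$ we have $VF=-\eta\chi F$ and $V\vartheta=1+O(\eta)$. Let $\bar\chi>0$ be the mean of $\chi(\vartheta)$, let $k$ be a periodic primitive of $\chi-\bar\chi$, and put $\widetilde F=Fe^{\eta k(\vartheta)}$. Then
\[V\widetilde F=\big(-\eta\bar\chi+O(\eta^2)\big)\widetilde F.\]
Fix $\eta>0$ so small that $V\widetilde F\le-c\widetilde F$ for some $c>0$ and $|V\vartheta-1|\le1/4$. Choose $\varepsilon>0$ such that $W=\{x\in W_0:\widetilde F(x)\le\varepsilon\}$ lies in the interior of $W_0$. By Taylor's formula there is a constant $C$ such that, for all sufficiently small $\theta>0$ and all $x\in W$, we have $T_\theta x\in W_0$ and
\[\widetilde F(T_\theta x)\le(1-c\theta)\widetilde F(x)+C\theta^2\le\varepsilon,\]
while $T_\theta$ advances $\vartheta$ by an amount in $[\theta/2,2\theta]$. Take $A=A_\theta$ for such a $\theta<1/2$. Then $T(W)\subseteq W$ and $T$ has no fixed point in the compact set $W$, which proves (1). Each orbit in $W$ meets both $\{\cos\vartheta\ge1/2\}$ and $\{\cos\vartheta\le-1/2\}$ infinitely often. Since $P_Bx$ is the point of $B$ with $\tanh s=u_1/u_4$, (2) follows.
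\end{proof}

The curvature of $g_\eta$ tends uniformly to $-1$ as $\eta\to0$. Rescaling, and using \cite[Theorem 3.4]{FN} for $a=b$, we obtain the following.

\begin{cor}
Let $0\le a\le b$. The AAR method converges for all intersecting closed convex sets and all starting points in every Hadamard manifold with sectional curvature in $[-b^2,-a^2]$ if and only if $a=b$.
\end{cor}

We turn to reflections in points, which we define without assuming that geodesics extend. Let $X\in\mathcal X(a,b)$, $u,x\in X$ and $\beta\in[0,1]$. A {\it $\beta$-reflection of $u$ in $x$} is a minimizer of
\[H(w)=(1+\beta)d(x,w)^2-\beta d(u,w)^2.\]
With $r=d(x,w)$ and $\delta=d(u,x)$ we have $H(w)\ge(1+\beta)r^2-\beta(r+\delta)^2$, so a minimizer exists by properness. The right-hand side is smallest at $r=\beta\delta$. Hence, in a Hadamard manifold, the $\beta$-reflection is the point $(1-\beta)x+\beta R_{\{x\}}u$, obtained by prolonging $[u,x]$ by the length $\beta\delta$.

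\begin{pro}\label{refl}
Let $X\in\mathcal X(a,b)$, let $y$ be a $\beta$-reflection of $u$ in $x$, and let $\delta=d(u,x)$. Then $d(x,y)\le\beta\delta$ and, for every $p\in X$,
\[\psi_p(y)\le\psi_p(x)+\beta\big(\psi_p(x)-\psi_p(u)\big)+2\beta\max\{1,b\}\,\delta^2.\]
\end{pro}
\begin{proof}
If $y\ne x$, the derivative of $H$ at $y$ towards $x$ is nonnegative. This gives $(1+\beta)d(x,y)\le\beta d(u,y)\le\beta(d(x,y)+\delta)$, so $d(x,y)\le\beta\delta$.

Write $e(w)=d(y,w)\cos\angle_y(w,p)$, with $e(w)=0$ if $y\in\{w,p\}$. Differentiating $H$ at $y$ towards $p$ and using Proposition \ref{basic}(3), we get $(1+\beta)e(x)\le\beta e(u)$. With $\lambda=\tanh d(y,p)$, Lemma \ref{psi} yields
\[\psi_p(x)\ge\psi_p(y)-\lambda e(x),\qquad\psi_p(u)\le\psi_p(y)-\lambda e(u)+\tfrac12\max\{1,b\}\,d(y,u)^2.\]
Multiply these by $1+\beta$ and $\beta$, subtract, and use $d(y,u)\le2\delta$.
\end{proof}

\subsection{Convergence results}
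From now on $0\le a\le b<\infty$ and $R\in(0,\infty]$, with $R<\infty$ if $a=0$. The numbers $\rho$ and $\zeta$ are as in (\ref{rate}). Given $X\in\mathcal X(a,b)$ and $x_0\in X$, we call a pair $A,B$ of closed convex subsets of $X$ {\it admissible} if there is $p\in A\cap B$ with $d(x_0,p)\le R$. Put
\[m=\lceil60\zeta\rceil,\qquad\beta_n=\max\Big\{0,\frac{n-m}{n+1}\Big\}.\]
The {\it inertial method} starts with $y_0=x_0$ and, for $n\ge1$, takes
\begin{equation}\label{method}
z_n=P_By_{n-1},\qquad x_n=P_Az_n,\qquad y_n=\text{a $\beta_n$-reflection of $x_{n-1}$ in $x_n$}.
\end{equation}
If $a>0$, one may choose $R=\infty$. Then every intersecting pair is admissible and the method depends only on the ratio $b/a$.

\begin{theorem}\label{th_conv}
Let $X\in\mathcal X(a,b)$, $x_0\in X$, and let $A,B$ be an admissible pair. The sequences (\ref{method}) have the following properties.
\begin{itemize}
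\item[(1)] For every $n\ge2$ we have $x_n\in A$, $z_n\in B$ and
\[d(x_n,z_n)\le110\,\frac{\rho\sqrt{\min\{\zeta,n\}}}{n}.\]
\item[(2)] $(x_n)$ and $(z_n)$ converge to the same point of $A\cap B$.
\end{itemize}
\end{theorem}
\begin{proof}
Rescale the metric so that $\rho=1$. Then $\zeta=\max\{1,b\}$, and $a=1$ or $R=1$. Fix $p\in A\cap B$ with $d(x_0,p)\le R$ and write
\[g_n=d(x_n,z_n),\quad\delta_n=d(x_n,x_{n-1}),\quad\psi=\psi_p,\quad\Delta_n=\psi(x_n)-\psi(x_{n-1}).\]
Note that $|\Delta_n|\le\delta_n$ and that $P_A$ and $P_B$ do not increase $\psi$.

{\it The first $m$ steps.} These are alternating projections. Denote the points $z_1,x_1,\dots,z_m,x_m$ by $w_1,\dots,w_{2m}$ and put $e_k=d(w_k,w_{k+1})$. If $R=1$, then $(e_k)$ is nonincreasing and $\sum e_k^2\le1$ by Proposition \ref{basic}(1), so $e_k^2\le1/k$. If $a=1$, put $c_k=\cosh e_k$. Apply Proposition \ref{basic}(1) with $c=p$, and then with $c=w_k$, which lies in the same set as $w_{k+2}$. We get
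\[\log(c_kc_{k+1})\le\psi(w_k)-\psi(w_{k+2})\le d(w_k,w_{k+2}),\qquad c_k\ge c_{k+1}\cosh d(w_k,w_{k+2}).\]
Together these give $c_{k+1}^2+c_k^{-2}\le2$, that is, $\sinh^2e_{k+1}\le\tanh^2e_k$. By induction, $\sinh^2e_k\le1/(k-1)$ for $k\ge2$. Since $g_n=e_{2n-1}$, in both cases
\begin{equation}\label{warm}
g_n^2\le1/n\qquad(2\le n\le m).
\end{equation}
As $m\le61\zeta$, this proves (1) for $n\le m$.

{\it An energy inequality.} Let $n\ge1$. Apply Proposition \ref{basic}(2) to $x_n,y_n,z_{n+1},z_n$ and subtract $d(y_n,z_n)^2\ge d(y_n,z_{n+1})^2+d(z_{n+1},z_n)^2$. The result is $d(x_n,z_{n+1})^2\le d(x_n,y_n)^2+g_n^2$. By Propositions \ref{basic}(1) and \ref{refl},
\begin{equation}\label{energy}
g_{n+1}^2+\delta_{n+1}^2\le g_n^2+\beta_n^2\delta_n^2.
\end{equation}
(This is a form of the five points property of \cite{CT}.) In particular $g_n^2+\delta_n^2$ is nonincreasing, and it is at most $g_m^2\le1/60$ for $n>m$.

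{\it A Lyapunov function.} For $n\ge m$ put $t_n=n/m$ and $s_n=t_n-1=t_{n+1}\beta_n$. With $K=2\zeta\ge2$, define
\[L_n=s_n\Delta_n+Ks_nt_n\delta_n^2+Kt_{n+1}^2g_n^2.\]
Then $L_m\le2K/m\le1/15$. Since $-s_n\delta_n+Ks_n^2\delta_n^2\ge-1/(4K)$, we also have
\begin{equation}\label{Llow}
L_n\ge Kt_{n+1}^2g_n^2-\tfrac18.
\end{equation}
We prove by induction that, for all $n\ge m$,
\begin{equation}\label{lyap}
L_{n+1}+\Delta_{n+1}+Kt_{n+1}\delta_{n+1}^2+\tfrac1{10}t_{n+1}g_{n+1}^2\le L_n.
\end{equation}
Assume this for the indices $m,\dots,n-1$. We first check that
\begin{equation}\label{drop}
\psi(z_{n+1})-\psi(x_{n+1})\ge g_{n+1}^2/5.
\end{equation}
The derivative of $\tau\mapsto\log\cosh\sqrt\tau$ is at least $1/5$ on $[0,4]$. If $a=1$, the left side of (\ref{drop}) is at least $\log\cosh g_{n+1}$ and we are done. If $R=1$, the induction hypothesis and (\ref{Llow}) give
\[\psi(x_n)\le\psi(x_m)+L_m-L_n\le\tfrac12+\tfrac1{15}+\tfrac18<\tfrac34.\]
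So $d(x_n,p)\le3/2$ and $d(z_{n+1},p)\le d(y_n,p)\le3/2+\beta_n\delta_n\le2$. Now (\ref{drop}) follows from $d(z_{n+1},p)^2-d(x_{n+1},p)^2\ge g_{n+1}^2$.

Write $t=t_{n+1}$. From (\ref{drop}), $\psi(z_{n+1})\le\psi(y_n)$ and Proposition \ref{refl},
\begin{equation}\label{mom}
t\Delta_{n+1}+\tfrac15tg_{n+1}^2\le s_n\Delta_n+Ks_n\delta_n^2.
\end{equation}
Adding $Kt^2$ times (\ref{energy}), we obtain
\[t\Delta_{n+1}+Kt^2\delta_{n+1}^2+(Kt^2+t/5)g_{n+1}^2\le L_n.\]
This implies (\ref{lyap}), because $K(t_{n+2}^2-t^2)\le3Kt/m\le t/10$.

{\it Proof of (1).} Suppose that $L_{n+1}>L_n$. By (\ref{lyap}) and $|\Delta_{n+1}|\le\delta_{n+1}$,
\[K(t\delta_{n+1})^2+\tfrac1{10}(tg_{n+1})^2<t\delta_{n+1}.\]
Hence $t\delta_{n+1}<1/K$ and $(tg_{n+1})^2<5/(2K)$, so
\[L_{n+1}\le t\delta_{n+1}+K(t\delta_{n+1})^2+2K(tg_{n+1})^2<2/K+5\le6.\]
It follows that $L_n\le6$ for every $n\ge m$. By (\ref{Llow}), $g_n\le7m/(4n\sqrt\zeta)\le110\sqrt\zeta/n$.

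{\it Proof of (2).} Summing (\ref{lyap}) and using $\psi(x_n)+L_n\ge-1/8$, we get $\sum n(g_n^2+\delta_n^2)<\infty$. Since $g_n^2+\delta_n^2$ is nonincreasing, $n\delta_n\to0$. Let now $p'$ be any point of $A\cap B$ and put $\Delta'_n=\psi_{p'}(x_n)-\psi_{p'}(x_{n-1})$. As in (\ref{mom}), Proposition \ref{refl} gives $t_{n+1}\Delta'_{n+1}\le s_n\Delta'_n+Ks_n\delta_n^2$. In other words, the increments of $\psi_{p'}(x_n)+s_n\Delta'_n$ are bounded above by the summable terms $Ks_n\delta_n^2$. As $s_n\Delta'_n\to0$, we conclude that $d(x_n,p')$ converges. Thus $(x_n)$ is bounded and has a cluster point $x$, which lies in $A\cap B$ because $g_n\to0$. Taking $p'=x$ shows that $x_n\to x$, and then $z_n\to x$.
\end{proof}

\subsection{Optimality of the rate}
Fix $X\in\mathcal X(a,b)$ and $x_0\in X$. A {\it deterministic method with $N$ projections} is a rule which, $N$ times in succession, selects a point of $X$ and one of the two sets, and receives the projection of that point onto that set. It then outputs a point of $X$. Each choice may depend in any way on $X,x_0,R,N$ and the earlier answers. Let $E_N(X,x_0)$ be the infimum, over all such methods, of the supremum of the residual of the output over all admissible pairs. Set
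\[E_N=\sup\{E_N(X,x_0):X\in\mathcal X(a,b),\ x_0\in X\},\]
and let $E_N^{\rm man}$ be the same supremum restricted to Hadamard manifolds.

\begin{theorem}\label{th_opt}
For every $N\ge4$,
\[10^{-7}\,\frac{\rho\sqrt{\min\{\zeta,N\}}}{N}\le E_N\le330\,\frac{\rho\sqrt{\min\{\zeta,N\}}}{N}.\]
If $N\le\zeta^{3/2}$, the same bounds hold for $E_N^{\rm man}$. Moreover, $E_N^{\rm man}\ge\rho/(5N)$ for every $N\ge4$.
\end{theorem}

Put $n=2N+2$ and $D=n+N+1$. The spaces in the proof are complete CAT$(0)$ spaces of the form $X=J\times\mathbb B$. Here $J\subseteq\mathbb R$ is an interval containing $0$, possibly a single point, $\mathbb B\subseteq\mathbb R^D$ is the ball of a Klein model, and the orthogonal group of $\mathbb R^D$ acts on the second factor by isometries of $X$. We take $x_0=(0,0)$ and write $C_j=C\cap(J\times V_j)$ for $C\subseteq X$. We say that a nonempty closed convex set $C$ has the {\it chain property} if, for $0\le j\le N$,
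\[P_C(y,z)\in C_{j+1}\quad\text{whenever }z_i=0\text{ for all }j<i\le n.\]

\begin{lemma}\label{chain}
If $A,B$ is an admissible pair of sets with the chain property, then $E_N(X,x_0)\ge\dist(A_{N+1},B_{N+1})$.
\end{lemma}
\begin{proof}
Given a method, we choose step by step the first $n$ columns $e_1,\dots,e_n$ of an orthogonal matrix $O$. Note that $OC_j$ depends only on $e_1,\dots,e_j$. When the method asks its $j$th question, at the point $(y^j,z^j)$ and about the set $C\in\{A,B\}$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1},z^1,\dots,z^j$ and answer with the projection onto $OC_j$. Let $x=(y^{N+1},z^{N+1})$ be the output. Choose $e_{N+1},\dots,e_n$ orthogonal to $z^1,\dots,z^{N+1}$, which the value of $D$ allows.

The coordinates $j,\dots,n$ of $O^{-1}z^j$ vanish. By the chain property, all the answers are the true projections for the admissible pair $OA,OB$. For the same reason $P_{OA}x\in OA_{N+1}$ and $P_{OB}x\in OB_{N+1}$. The residual of $x$ is at least the distance between these two points.
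\end{proof}

\begin{proof}[Proof of Theorem \ref{th_opt}]
For the upper bound, output $x_{\lfloor N/2\rfloor}$ and apply Theorem \ref{th_conv}. We prove the lower bounds in four steps.

{\it Step 1: constant curvature.} Rescale so that $\rho=1$, hence $a\le1$, and let $X=M^D_{-a^2}$ in the Klein model. With $\delta=1/(2\sqrt n)$, put
\begin{align*}
A&=\{\xi\in V_n:\xi_1=\xi_2,\ \xi_3=\xi_4,\ \dots,\ \xi_{n-1}=\xi_n\},\\
B&=\{\xi\in V_n:\xi_1=\delta,\ \xi_2=\xi_3,\ \dots,\ \xi_{n-2}=\xi_{n-1}\}.
\end{align*}
Their common point has Euclidean norm $1/2$, so it lies within distance $1$ of the origin. Changing the signs of the coordinates $l+1,\dots,n$ preserves $A$ if $l$ is even and $B$ if $l$ is odd. Taking $l\in\{j,j+1\}$ and using the uniqueness of projections, we see that both sets have the chain property. If $\xi\in A_{N+1}$ and $\xi'\in B_{N+1}$, then
\[\delta=\sum_{i=1}^n(-1)^{i-1}(\xi'_i-\xi_i)\le\sqrt n\,d(\xi,\xi').\]
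Lemma \ref{chain} gives $E_N^{\rm man}\ge\rho/(2n)\ge\rho/(5N)$.

This proves the theorem when $\kappa:=\min\{\zeta,N\}\le2$. From now on assume $\kappa>2$, so that $\zeta=b\rho$, and put
\[\alpha=\frac1\kappa,\qquad\gamma=1-e^{-\kappa/(2n)}\ge\frac{\kappa}{10N},\qquad h=\frac{\gamma\sqrt\kappa}{2000}.\]
We work with curvature in $[-1,-\alpha^2]$ and radius $\kappa$, and rescale at the end.

{\it Step 2: the space.} Let $k\colon\mathbb R\to[\alpha,1]$ be smooth and even, with $k(y)=\alpha$ for $|y|\le h$ and $k(y)=1$ for $|y|\ge h+1$. Let $f''=k^2f$, $f(0)=1$, $f'(0)=0$. Consider
\[M=\mathbb R\times\mathbb H^D\quad\text{with the metric}\quad dy^2+f(y)^2g_{\mathbb H^D}.\]
Every sectional curvature of $M$ is a convex combination of $-f''/f$ and $-(1+f'^2)/f^2$ (see \cite{BO}). Integrating $f'f''=k^2ff'$ gives $\alpha^2(f^2-1)\le f'^2\le f^2-1$. So $M$ is a Hadamard manifold with curvature in $[-1,-\alpha^2]$.

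Any two points of $M$ lie in a totally geodesic surface $\mathbb R\times c$, where $c$ is a line of $\mathbb H^D$. This surface has the metric $dy^2+f(y)^2d\tau^2$. Its part $0\le y\le h$ is isometric to the convex region of $M^2_{-\alpha^2}$ between a line and an equidistant curve. Hence $M_0=[0,h]\times\mathbb H^D$ is convex in $M$. Moreover, along any geodesic of $M_0$ on which $\tau$ is not constant, $\tanh(\alpha y)$ is a linear combination of $\cosh(\alpha\tau)$ and $\sinh(\alpha\tau)$. We let $X=M$ if $N\le\zeta^{3/2}$ and $X=M_0$ otherwise.

{\it Step 3: a distance estimate.} Fix $(y',z)\in X$. Its distance to $(y,\xi)$ is a function $\Phi(y,\tau)$ of $y$ and $\tau=d_{\mathbb H^D}(\xi,z)$, and it is smooth for $\tau>0$. We claim that, for $0\le y\le h$ and $\tau>0$,
\begin{equation}\label{pull}
\partial_\tau\Phi>0\quad\text{and}\quad\partial_y\Phi\le w\coth\tau\;\partial_\tau\Phi,\qquad\text{where }0<14\,w\alpha h<\gamma^2.
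\end{equation}
If $X=M_0$, then $0\le y'\le h$ and
\[\cosh(\alpha\Phi)=\cosh(\alpha y)\cosh(\alpha y')\cosh(\alpha\tau)-\sinh(\alpha y)\sinh(\alpha y').\]
So $\partial_\tau\Phi>0$ and $\partial_y\Phi/\partial_\tau\Phi\le\tanh(\alpha y)\coth(\alpha\tau)\le h\coth\tau$. We take $w=h$.

If $X=M$, then $|\partial_y\Phi|\le1$, and $\partial_\tau\Phi$ is the Clairaut constant $\mu=f^2\,d\tau/ds>0$ of the unit speed geodesic joining the two points. If $\mu\le1/2$, then $|dy/ds|=(1-\mu^2/f^2)^{1/2}\ge1/2$ along this geodesic. Since $f\ge1$, and $f(y)\ge\cosh(|y|-h-1)$ for $|y|\ge h+1$, we obtain
\[\tau=\int\mu f^{-2}\,ds\le2\mu\int_{\mathbb R}f^{-2}\,dy\le4\mu(h+2).\]
Thus $\mu\ge\tanh\tau/(4(h+2))$, and this is also true if $\mu>1/2$. We take $w=4(h+2)$. Here $N\le\kappa^{3/2}$, so $\sqrt\alpha\le10\gamma$ and
\[14\,w\alpha h=56\alpha h^2+112\alpha h\le\Big(\frac{56}{2000^2}+\frac{1120}{2000}\Big)\gamma^2<\gamma^2.\]

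{\it Step 4: the sets.} Let $S$, $p$ and $u$ be given by Proposition \ref{app} in the Appendix. Define
\[Y(\xi)=\frac1\alpha\artanh\frac{\alpha h\,u(\xi)}{40},\qquad A=\{(y,\xi):\xi\in S,\ Y(\xi)\le y\le h\},\qquad B=\{0\}\times V_n.\]
Since $\alpha h\le1$ and $0\le u\le20$, the argument of $\artanh$ lies in $[0,1/2]$, where $1\le\artanh'\le2$. Hence $hu/40\le Y\le h$.

The set $B$ is convex, and it has the chain property by the symmetry argument of Step 1. To see that $A$ is convex, join two of its points by a geodesic. We may assume that $\tau$ is not constant on it. As a function of $\tau$, the quantity $\phi=\alpha hu/40-\tanh(\alpha y)$ satisfies $\phi''\ge\alpha^2\phi$, so it is convex on every interval where it is positive. Being nonpositive at the endpoints, it is nonpositive throughout.

Next we check the chain property for $A$. Let $z_i=0$ for $j<i\le n$, let $(y,\xi)=P_A(y',z)$, and suppose $\xi\notin V_{j+1}$. Take $v$ from Proposition \ref{app}(3). For small $\varepsilon\ge0$ the curve
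\[\varepsilon\mapsto\big(\max\{y,Y(\xi+\varepsilon v)\},\ \xi+\varepsilon v\big)\]
lies in $A$. The right derivatives of $\tau$ and $y$ along it at $\varepsilon=0$ satisfy $\dot\tau<0$ and
\[0\le\dot y\le\frac h{20}\max\{0,\partial_vu\}\le14\,\alpha h\gamma^{-2}\tanh\tau\;|\dot\tau|.\]
By (\ref{pull}), the right derivative of $\Phi$ is at most $(14\,w\alpha h\gamma^{-2}-1)\,|\dot\tau|\,\partial_\tau\Phi<0$. This contradicts the choice of $(y,\xi)$ as the nearest point.

The point $(0,p)$ belongs to $A\cap B$ and lies within distance $\kappa$ of $x_0$. On $A_{N+1}$ we have $u\ge1/4$, so $y\ge h/160$, whereas $y=0$ on $B$. Now multiply all distances by $\rho/\kappa$. The curvature then lies in $[-\kappa^2/\rho^2,-1/\rho^2]\subseteq[-b^2,-a^2]$, the pair $A,B$ is admissible, and Lemma \ref{chain} gives
\[E_N(X,x_0)\ge\frac{\rho h}{160\kappa}\ge10^{-7}\,\frac{\rho\sqrt\kappa}{N}.\qedhere\]
\end{proof}

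Taking $N=\lceil\zeta\rceil$ if $\zeta\ge4$, and using the last statement of the theorem otherwise, we see that $\sup_{N\ge4}NE_N^{\rm man}$ is also of order $\rho\sqrt\zeta$. So the best constant in a rate $C/N$ has the same order for Hadamard manifolds as for the whole class $\mathcal X(a,b)$. For an individual $N>\zeta^{3/2}$, our bounds for $E_N^{\rm man}$ differ by a factor of order $\sqrt\zeta$, and we do not know whether the absence of a boundary allows a faster method in this range. We have not considered randomized methods.

\section{Appendix: A convex function on the hyperbolic space}
We construct here the function used in the proof of Theorem \ref{th_opt}. It contains a maximum of affine functions with decreasing offsets, as in the classical examples of \cite{NY}. Nested totally geodesic subspaces of $\mathbb H^D$ were used for lower bounds in \cite{CB}. We work in the Klein model and write $\partial_v$ for the right derivative in the direction $v$.

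\begin{pro}\label{app}
Let $\alpha\in(0,1/2]$, $1\le n\le D$ and $\gamma=1-e^{-1/(2\alpha n)}$. There are a compact convex set $S\subseteq V_n\subseteq\mathbb H^D$, a point $p\in S$ and a function $u\colon S\to[0,20]$, which is a maximum of finitely many $C^1$ functions, with the following properties.
\begin{itemize}
\item[(1)] $d(0,p)\le1/\alpha$, $u(p)=0$, and $u\ge1/4$ on $S\cap V_j$ for $j\le n/2$.
\item[(2)] $u''\ge\alpha^2u$, in the sense of distributions, along unit speed geodesics of $S$.
\item[(3)] Let $j\ge0$, $\xi\in S\setminus V_{j+1}$ and $z\in\mathbb H^D$ with $z_i=0$ for $j<i\le n$. Then $\xi\ne z$ and there is a vector $v$ such that $\xi+\varepsilon v\in S$ for $0\le\varepsilon\le1$ and, at the point $\xi$,
\[\partial_vd(\cdot,z)<0,\qquad\partial_vu\le272\,\alpha\gamma^{-2}\tanh d(\xi,z)\,|\partial_vd(\cdot,z)|.\]
\end{itemize}
\end{pro}
\begin{proof}
Let $q=1-\gamma$ and define $p\in V_n$ by $p_i=\sqrt{1-q^2}\,q^{i-1}$, so that $1-\sum_{i\le j}p_i^2=q^{2j}$. All indices below are at most $n$. Write $r_i=\xi_i/p_i$ and $s_i=1-r_i$, and set
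\begin{gather*}
S=\{\xi\in V_n:1\ge r_1\ge r_2\ge\dots\ge r_n\ge0\},\\
\ell_k=2q^ks_k-\gamma\sum_{i>k}q^{i-1}s_i,\qquad\Lambda=\max\{0,\ell_1,\dots,\ell_n\},\\
u=e^{\alpha\psi}-1+8\alpha\,\Lambda^2/\omega,\qquad\text{where }\psi=\psi_p.
\end{gather*}
On $S$ we have $|\xi|^2\le\langle\xi,p\rangle\le|\xi|$, and hence
\begin{equation}\label{om}
\omega/2\le1-\langle\xi,p\rangle\le\omega.
\end{equation}
By (\ref{klein}), $e^{\psi}\le q^{-n}=e^{1/(2\alpha)}$ on $S$, so $e^{\alpha\psi}\le2$. Also
\[\omega=q^{2n}+\sum_ip_i^2(1-r_i^2)\ge s_kq^{2k-2}\quad\text{and}\quad\ell_k\le2q^ks_k,\]
so $\Lambda^2/\omega\le4$. Thus $0\le u\le20$ on $S$.

(1) We have $d(0,p)\le\psi(0)+\log2\le1/\alpha$. All the $s_i$ vanish at $p$, so $u(p)=0$. Let $\xi\in V_j$ and let $p'$ be the truncation of $p$ to its first $j$ coordinates. By (\ref{klein}), $\cosh d(\xi,p)=q^{j-n}\cosh d(\xi,p')$. For $j\le n/2$ this gives $u\ge\alpha\psi\ge1/4$.

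(2) Along a unit speed geodesic, $\psi''=1-\psi'^2\ge0$. Hence
\[(e^{\alpha\psi})''=\big(\alpha(1-\psi'^2)+\alpha^2\psi'^2\big)e^{\alpha\psi}\ge\alpha^2e^{\alpha\psi}.\]
Each $f=\ell_k/\sqrt\omega$ satisfies $f''=f$, so its positive part satisfies $(f_+^2)''\ge2f_+^2$. The inequality in (2) is preserved by sums and finite maxima, and the claim follows.

(3) We have $\xi_{j+2}>0=z_{j+2}$, so $\xi\ne z$. For $l\in\{j,j+1\}$, to be chosen, let $v_i=-\xi_i$ if $i>l$ and $v_i=0$ otherwise. Then $\xi+\varepsilon v\in S$ for $0\le\varepsilon\le1$. We have $\partial_v\omega\ge0$, while $\partial_vs_i$ equals $r_i$ for $i>l$ and $0$ otherwise. Since $\langle v,z\rangle=0$, (\ref{klein}) gives
\[\omega\,\tanh d(\xi,z)\;\partial_vd(\cdot,z)=-\sum_{i>l}\xi_i^2<0.\]
By (\ref{klein}) and (\ref{om}), $\omega\,\partial_v\psi\le2\sum_{i>l}p_i^2r_i$. Therefore
\begin{equation}\label{du}
\omega\,\partial_vu\le4\alpha\sum_{i>l}p_i^2r_i+16\alpha\,\Lambda\,\partial_v\Lambda.
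\end{equation}
It remains to choose $l$ so that the right side is at most $272\,\alpha\gamma^{-2}\sum_{i>l}\xi_i^2$. Put $r=r_{j+1}$.

Suppose first that $r>\gamma/4$, and take $l=j$. If $k\le j$, then $\partial_v\ell_k\le0$. If $k>j$, then $\partial_v\ell_k\le2q^jr$ and $\ell_k\le2q^j$. So $\Lambda\,\partial_v\Lambda\le4q^{2j}r$, and the right side of (\ref{du}) is at most $68\,\alpha q^{2j}r$. This suffices, because
\[\sum_{i>j}\xi_i^2\ge p_{j+1}^2r^2\ge\gamma^2q^{2j}r/4.\]

Suppose now that $r\le\gamma/4$, and take $l=j+1$. For $j+1\le k<n$,
\[\ell_k-\ell_{k+1}=q^k\big(2s_k-(2-\gamma)s_{k+1}\big)\ge q^k(\gamma-2r)>0.\]
Moreover, $\ell_{j+1}\ge q^{j+1}(1-2r)\ge q^{j+1}/2$. Hence $\Lambda\ge q^{j+1}/2$, and $\Lambda=\ell_k$ only for indices $k\le j+1$. For all these indices $\partial_v\ell_k=-\gamma\sum_{i>j+1}q^{i-1}r_i$. Using $p_i^2\le2\gamma q^{2i-2}$, we conclude that
\[16\alpha\,\Lambda\,\partial_v\Lambda\le-8\alpha\gamma\sum_{i>j+1}q^{2i-2}r_i\le-4\alpha\sum_{i>j+1}p_i^2r_i.\]
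So the right side of (\ref{du}) is nonpositive.
\end{proof}

\end{document}
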